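# Exact Evaluation of Succinct Order-$T$ Differential Operators on Polynomial-Size Networks in $d^{o(T)}$ Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Training objectives built from high-order derivatives are cheap along one direction but costly to average over all directions. In $d$ dimensions, a finite-difference (FD) formula for the order-$T$ operator $\Delta^{T/2}$ needs at least $(2d/T)^{T/2}$ function evaluations. We show that access to the computational graph makes the exponent an arbitrarily small multiple of $T$. Suppose that a smooth network and the symbol of an order-$T$ operator are both computed by programs of size $s$. Then, for every $\eta\in(0,1]$, the operator can be evaluated exactly in $(sT)^C(C+Cd/T)^{\eta T}$ arithmetic operations, where $C$ depends only on $\eta$. For $s$ polynomial in $d$ and $2\le T\le d$, the cost is $d^{O(T/(\log T)^{1/35})}$. The same bounds hold for averaging high-order sliced score matching losses exactly over their random directions. The proof reduces differentiation to tensor contraction. It then uses a contraction lemma, proved here in full, that is akin to the recently announced subexponential algorithms for satisfiability. The constants are far too large for practice, and there is no gain at $T=2$.

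## 1 Introduction

Energy-based models specify a density $p_\theta(x)=\exp(\mathcal L_\theta(x))/Z_\theta$ on $\mathbb R^d$ through a neural network $\mathcal L_\theta$. Score matching (SM) [2] and its generalizations [4] avoid the partition function $Z_\theta$ by differentiating in $x$. The computational burden then moves from an integral to a differential operator. Sliced score matching (SSM) [3] reduces this burden by differentiating along a random direction.

Pang et al. [1] observed that a directional derivative of any order $T$ can be approximated from $T+1$ function evaluations. They identified the remaining price as the variance of the random projection. Removing that variance appears to be very expensive. The average of the $T$-th directional derivative is a multiple of $\Delta^{T/2}$, and for fixed even $T$ both FD and Taylor-mode differentiation need on the order of $d^{T/2}$ passes to compute it. To our knowledge, all earlier methods for general networks have an exponent that is linear in $T$.

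We prove that the exponent can be sublinear, provided that the network and the operator's symbol have polynomial size. In Sec. 3, we rewrite the operator as a sum of tensor networks with small vertices. We then decompose each network into terms that can be cut cheaply, using different cuts for different terms. If $T\to\infty$ and $T=o(d)$, the resulting cost for $\Delta^{T/2}$ is smaller than every fixed positive power of the cost of FD. In Sec. 4, we remove the projection variance from SSM losses of any order. In Sec. 5, we consider the FD loss of [1] itself. For analytic models and polynomially small steps, we average it over directions to accuracy $\delta$ at a cost that grows like an arbitrarily small power of $1/\delta$.

The contribution is Theorem 1 and its applications. We claim no priority for subexponential tensor contraction (Lemma 3), whose relation to [16, 17, 19] is discussed in Sec. 6.

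## 2 Background

Throughout, $s\ge d\ge2$, $T\ge1$, and logarithms are to base 2.

### 2.1 Networks and differential operators

An *arithmetic circuit* is a straight-line program of additions and multiplications with rational constants. Its size counts gates and inputs.

A *network* $f$ is such a program in $x\in\mathbb R^d$ and real parameters $\theta$ that may also apply univariate primitives, such as Softplus, $\exp$, $\log$ or the reciprocal. Each primitive must be $C^T$ near the argument it receives in the forward pass.

An *operator of order $T$ and size $s$* is $P(\partial)$, where the symbol $P(\xi)$ is a polynomial of degree at most $T$ computed by an arithmetic circuit of size $s$. This circuit may have further real inputs, so the coefficients may depend on the point $x$. For example, $\Delta^k$ has symbol $\|\xi\|^{2k}$ and size $O(d+k)$.

We count exact real additions and multiplications. The values of the forward pass, and the first $T$ derivatives of each primitive at its argument, are given. These are $O(sT)$ numbers.

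### 2.2 Computational cost of FD and Taylor mode

FD and Taylor-mode methods probe $f$ at chosen points or along chosen lines, and combine the answers linearly. A classical rank argument (see, e.g., [9]) limits all such methods. Proofs of this and all later statements are in Appendix A.

**Proposition 1.** *(Rank barrier) Let $R=\binom{d+k-1}{k}\ge(d/k)^k$. Suppose that $f\mapsto\Delta^kf(0)$, on homogeneous polynomials of degree $2k$, is a limit of linear combinations of the outputs of $Q$ probes. Suppose that the probes and coefficients do not depend on $f$. Then:*

- *$Q\ge R$ if each probe returns a function value;*
- *$Q\ge R/2$ if each probe returns a value and a gradient;*
- *$Q\ge R/(k+1)$ if each probe returns all derivatives along one line.*

Powers of linear forms span these polynomials. The barrier therefore applies even to formulas that are only required to work for the one-neuron networks $(a^\top x)^{2k}$.

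## 3 Evaluating differential operators via tensor rerouting

### 3.1 Rewriting operators as tensor networks

A *tensor network* is a finite multigraph, possibly with loops, whose edges we call wires. Each wire carries a bit string of a prescribed length. Each vertex holds a table of numbers indexed by the strings at its wire ends. The *value* of the network is the sum, over all assignments of strings to wires, of the product of the selected table entries. The *load* of a vertex is the total number of bits at its wire ends.

**Lemma 1.** *(Reduction to small vertices) Let $b\ge2$ be an integer, and put*
$$\tau=\lceil T/b\rceil,\qquad \lambda=6b^2(1+d/T),\qquad \Lambda=\tau\log(2\lambda)+3b .$$
*If $f$ and the order-$T$ operator $P(\partial)$ have size at most $s$, then $P(\partial)f(x)$ is the sum of the values of $(sT)^{O(b^2)}$ bipartite tensor networks. Each has at most $3b$ vertices on either side, and all loads are at most $\Lambda$. All the tables can be computed in $(sT)^{O(b^2)}4^{\Lambda}$ operations.*

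The exponent of $s$ does not grow with $T$. Also, the wires carry monomials instead of ordered tuples of coordinates, which is why $d/T$ appears in place of $d$.

### 3.2 Rerouting decomposition for tensor networks

Consider two wires on the diagonals of a square. They can be rerouted along the sides so that each side carries the average of their lengths. If we allow a sum of two networks, then in each of the two, one side can carry strictly less.

**Lemma 2.** *(Rerouting a crossing) Let $w,w'$ be nonnegative multiples of 10, and put $\bar w=(w+w')/2$ and $\mu=\min(w,w')$. There are rational tables $G_{c,i}$ such that, for all $y_1,y_3\in\{0,1\}^w$ and $y_2,y_4\in\{0,1\}^{w'}$,*
$$\mathbf 1[y_1=y_3]\,\mathbf 1[y_2=y_4]=\sum_{c=1}^2\ \sum_{l_1,\dots,l_4}\ \prod_{i=1}^4G_{c,i}(y_i,l_{i-1},l_i),\qquad l_0=l_4. \tag{1}$$
*For each $c$, three of the strings $l_i$ have length $\bar w$, and the fourth has length $\bar w-\mu/10$. The mean square of these four lengths is at most $\frac{24}{25}\cdot\frac{w^2+w'^2}{2}$.*

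The saving can be compounded. We place wires on the long diagonals of an $m$-dimensional cube and apply Eq. (1) for $\log m$ rounds, after which they lie on the edges of the cube. Every round shrinks the mean square length by a constant factor. In each resulting term, some coordinate direction therefore carries few bits.

**Lemma 3.** *(Subexponential contraction) Let $t\ge1$ be an integer, $m=2^t$, $n=m^{2m}$ and $W>0$. Consider a loop-free tensor network with $V$ vertices, at most $W$ bits in total, and all loads at most $W/(4n^6)$. Its value is computed from its tables by an arithmetic circuit of size*
$$V\cdot2^{\,6(0.98)^tW+O(n^4)} .$$

### 3.3 Computational efficiency of the decomposition

Combining Lemmas 1 and 3 gives the main result.

**Theorem 1.** *(Subexponential differentiation) For every $\eta\in(0,1]$ there is a constant $C\le\exp(O(\eta^{-35}))$ with the following property. If a network $f$ and an order-$T$ operator $P(\partial)$ have size at most $s$, then $P(\partial)f(x)$ is computed exactly by an arithmetic circuit of size at most*
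$$(sT)^C\,\bigl(C+Cd/T\bigr)^{\eta T}. \tag{2}$$
*The circuit depends only on the two programs, and it can be constructed deterministically in time polynomial in (2). If $s\le d^a$ for a fixed $a$, then:*

1. *for $2\le T\le d$, the cost is $d^{O(T/(\log T)^{1/35})}$;*
2. *for $k\to\infty$ with $k=o(d)$, the cost of $\Delta^kf(x)$ is $R^{o(1)}$, where $R$ is the FD lower bound of Proposition 1.*

If the primitives are $C^{T+1}$ and their derivatives of order $T+1$ are also given, reverse-mode differentiation [20] yields the gradient in $\theta$ at a constant multiple of this cost.

**Remark.** The theorem is asymptotic, so we report no experiments and make no claim about rounding errors. Appendix B gives a separate, elementary algorithm without large constants that beats the rank barrier at $T=4$ for networks with $O(d)$ neurons.

## 4 Application to score matching methods

Write $D_v=v^\top\nabla_x$ and $r_v=D_v^kp_\theta/p_\theta$. The ratio $r_v$ does not involve $Z_\theta$. Lyu's generalized Fisher divergence [4] for the operator $D_v^k$, averaged over $v$, is
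$$\tfrac12\,\mathbb E_{p_{\rm data}}\mathbb E_v\Bigl[\bigl(r_v-D_v^kp_{\rm data}/p_{\rm data}\bigr)^2\Bigr].$$
When boundary terms vanish, $k$ integrations by parts turn it, up to a constant, into the data average of the **order-$k$ SSM** loss
$$\mathcal J_k(x;\theta)=\mathbb E_v\Bigl[\tfrac12r_v(x)^2-(-1)^kD_v^kr_v(x)\Bigr]. \tag{3}$$
The case $k=1$ is ordinary SSM.

**Corollary 1.** *(Slicing without variance) Let $\mathcal L_\theta$ be a network of size $s$, and let $T=2k$. Let $v$ be standard Gaussian, Rademacher, or uniform on a centered sphere. Then $\mathcal J_k(x;\theta)$ can be computed exactly within the bound (2), after multiplying $C$ by an absolute constant. In the Gaussian and spherical cases, any fixed weighted set of directions that reproduces (3) for all smooth models has at least $\binom{d+k-1}{k}$ elements.*

## 5 Accuracy under a finite step size

The FD-SSM loss of [1] at a data point $x$ is $\mathcal J_{\rm FD}(x;\theta)=\epsilon^{-2}\,\mathbb E_v[\ell(v)]$. Here $v$ is uniform on the sphere of radius $\epsilon$, and
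$$\ell(v)=\mathcal L_\theta(x+v)+\mathcal L_\theta(x-v)-2\mathcal L_\theta(x)+\tfrac18\bigl(\mathcal L_\theta(x+v)-\mathcal L_\theta(x-v)\bigr)^2 .$$
At a finite step, this loss depends on derivatives of all orders. Averaging over sampled directions reaches accuracy $\delta$ at a cost proportional to $\delta^{-2}$. For analytic models and small steps, the exponent 2 can be replaced by any positive number, at the price of a polynomial factor in the network size.

**Theorem 2.** *(Accuracy versus cost) Fix $\gamma,\kappa>0$. Let $\mathcal L_\theta$ be a network of size $s$ with $C^\infty$ primitives. Assume that, for some $\rho>0$:*

1. *for every real unit vector $u$, the function $\zeta\mapsto\mathcal L_\theta(x+\zeta u)-\mathcal L_\theta(x)$ extends holomorphically to $|\zeta|\le\rho$, with modulus at most 1;*
2. *$\epsilon\le\rho/(2d^\gamma)$.*

*Then, for every $\delta\in(0,1)$, the loss $\mathcal J_{\rm FD}(x;\theta)$ can be computed deterministically to within $\delta/\rho^2$ in $s^{C'}\delta^{-\kappa}$ operations, where $C'$ depends only on $\gamma$ and $\kappa$.*

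## 6 Related work

Griewank et al. [5] recover derivative tensors from univariate Taylor series. Later work randomizes the directions [6], collapses the propagated coefficients [7], or chooses the directions by Waring decomposition [8]. Pratt [9] relates Waring rank to black-box evaluation, and Brand and Pratt [10] compute within spaces of partial derivatives. For $\Delta^k$, those spaces have dimension at least $R$. Martens et al. [22] give evidence that exact Hessian diagonals cost more than a constant number of passes.

In parameterized complexity, Koutis and Williams [12] asked how quickly one can sum the coefficients of the degree-$T$ multilinear monomials of a circuit. This is the operator whose symbol is the elementary symmetric polynomial. The algorithms of [9, 11] have exponent about $T/2$, and Theorem 1 gives $o(T)$ for circuits of polynomial size. The same operator counts paths on $T$ vertices, which is #W[1]-hard [21]. An algorithm with running time $g(T)s^{O(1)}$ is therefore not expected.

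The first step of Lemma 1 is Hyafil's decomposition [13]. The idea behind Lemma 2 comes from Hrubeš's subquadratic sum-of-squares formulas [14], whose polarization is a two-term identity of the form (5) below. We derive a weaker version from the Plücker relation, using a majority split in the style of Croot, Lev and Pach [15].

In October 2026, OpenAI [16] and Anthropic [17] announced refutations of the Exponential Time Hypothesis. See [18] for an account and [19] for counting. These announcements prompted us to look for Lemma 3. We know them only through secondary descriptions, and they may well contain that lemma or its method, with a better rate. We prove it because we need arbitrary real tables on long wires. None of our proofs depends on these works.

## 7 Conclusion

For networks and symbols of polynomial size, an order-$T$ operator can be evaluated exactly in $d^{o(T)}$ operations. The cost of removing projection variance with FD is therefore not the intrinsic cost of the problem. The theorem does not accelerate ordinary SM, and it gives no subexponential bound when $T$ is proportional to $d$. We leave these two regimes open, along with the design of a practical version.

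## Broader Impact

This work is theoretical. Its main algorithm is not usable at present scales, and we foresee no direct societal effect.

## References

[1] T. Pang, K. Xu, C. Li, Y. Song, S. Ermon, J. Zhu. Efficient learning of generative models via finite-difference score matching. NeurIPS, 2020.

[2] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. JMLR, 2005.

[3] Y. Song, S. Garg, J. Shi, S. Ermon. Sliced score matching. UAI, 2019.

[4] S. Lyu. Interpretation and generalization of score matching. UAI, 2009.

[5] A. Griewank, J. Utke, A. Walther. Evaluating higher derivative tensors by forward propagation of univariate Taylor series. Math. Comp., 2000.

[6] Z. Shi, Z. Hu, M. Lin, K. Kawaguchi. Stochastic Taylor derivative estimator. NeurIPS, 2024.

[7] F. Dangel, T. Siebert, M. Zeinhofer, A. Walther. Collapsing Taylor mode automatic differentiation. arXiv:2505.13644.

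[8] S. Fang, H. Zeng. Efficient numerical evaluation of arbitrary high-order partial derivatives via algebraic decomposition. arXiv:2611.02948.

[9] K. Pratt. Waring rank, parameterized and exact algorithms. FOCS, 2019.

[10] C. Brand, K. Pratt. An algorithmic method of partial derivatives. arXiv:2005.05143.

[11] V. Arvind, A. Chatterjee, R. Datta, P. Mukhopadhyay. Fast exact algorithms using Hadamard product of polynomials. FSTTCS, 2019.

[12] I. Koutis, R. Williams. Limits and applications of group algebras for parameterized problems. ICALP, 2009.

[13] L. Hyafil. On the parallel evaluation of multivariate polynomials. SIAM J. Comput., 1979.

[14] P. Hrubeš. A subquadratic upper bound on sum-of-squares composition formulas. CCC, 2024.

[15] E. Croot, V. Lev, P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. Ann. of Math., 2017.

[16] OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.

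[17] Anthropic. Manuscript on a subexponential algorithm for 3-SAT, October 2026, as reported in [18].

[18] J. Alman, B. Li, N. Pant, K. Pratt, R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082.

[19] A refutation of #ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

[20] W. Baur, V. Strassen. The complexity of partial derivatives. Theoret. Comput. Sci., 1983.

[21] J. Flum, M. Grohe. The parameterized complexity of counting problems. SIAM J. Comput., 2004.

[22] J. Martens, I. Sutskever, K. Swersky. Estimating the Hessian by back-propagating curvature. ICML, 2012.

## A Proofs

### A.1 Proof of Proposition 1

The homogeneous polynomials of degree $k$ form a space of dimension $R$. For $g,h$ in this space and a standard Gaussian vector $z$,
$$\Delta^k(gh)(0)=2^kk!\,\mathbb E[g(z)h(z)].$$
This bilinear form is positive definite, so it has rank $R$.

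Now apply any linear combination of the outputs of one probe to $gh$. The result depends on $g$ only through:

- the number $g(y)$, for a function value at $y$;
- the numbers $g(y)$ and $c^\top\nabla g(y)$, for a value and a gradient, where $c$ is the vector of gradient coefficients;
- the $k+1$ coefficients of $g$ on the line, for a line probe.

One probe thus contributes rank at most $1$, $2$ or $k+1$, respectively. Rank is subadditive and cannot increase in a limit. ∎

### A.2 Proof of Lemma 1

**Step 1: polynomial circuits.** Substitute $x+v$ for $x$. Replace every primitive by its degree-$T$ Taylor polynomial about its argument in the forward pass. This gives an arithmetic circuit of size $O(sT)$ for a polynomial $F(v)$ that agrees with $f(x+v)$ to order $T$.

From now on, all inputs other than $v$ and $\xi$ are treated as indeterminates of degree 0. Put $\langle p,g\rangle=p(\partial)g(0)$. With subscripts denoting homogeneous parts,
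$$P(\partial)f(x)=\sum_{j=0}^T\langle P_j,F_j\rangle .$$

Splitting every gate into its parts of degrees $0,\dots,T$ turns a circuit of size $S$ into a homogeneous circuit of size $O(ST^2)$. In such a circuit, each gate has a formal degree, and only gates of equal degree are added.

**Step 2: products of low-degree factors.** Let $g$ be homogeneous of degree $D\in[2,T]$, with a circuit of size $S$. We claim that $g$ is a sum of $O(ST^2)$ products of two homogeneous polynomials. Each factor has degree in $[D/3,2D/3]$ and a circuit of size $O(ST^2)$.

Make the circuit homogeneous. Walk down from the output, always moving to an operand of largest degree. The degree drops by at most half at each move, so we meet a gate $u$ of degree in $(D/3,2D/3]$.

Replace $u$ by a new variable $y$ of the same degree. By homogeneity, the output becomes $c_0+c_1y+c_2y^2$. Hence
$$g=c_0+u\,(c_1+c_2u).$$
Three copies of the circuit, at $y=0,\pm1$, give $c_1$ and $c_2$. Setting $u=0$ and simplifying gives a strictly smaller homogeneous circuit for $c_0$. Repeating on $c_0$ until nothing remains proves the claim.

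Apply the claim recursively to every factor of degree greater than $\tau$, starting from $P_j$ or $F_j$. The recursion has depth $O(\log b)$, so all circuits have size $(sT)^{O(\log b)}$. Every factor created by a split has degree greater than $\tau/3$. Each final product therefore has at most $3T/\tau\le3b$ factors.

Consequently, $P_j$ and $F_j$ are sums of $(sT)^{O(b\log b)}$ products, each with at most $3b$ homogeneous factors of degree at most $\tau$.

**Step 3: tensor networks.** For polynomials $p_i$ and $g_j$, summing over multi-indices $\alpha_{ij}\in\mathbb N^d$ gives
$$\Bigl\langle\prod_ip_i,\prod_jg_j\Bigr\rangle=\sum_{(\alpha_{ij})}\ \prod_{i,j}\frac1{\alpha_{ij}!}\ \prod_i\partial^{\sum_j\alpha_{ij}}p_i(0)\ \prod_j\partial^{\sum_i\alpha_{ij}}g_j(0). \tag{4}$$
To check this, take the formal series $p_i=e^{a_i^\top\xi}$ and $g_j=e^{c_j^\top v}$. Both sides equal $\prod_{i,j}e^{a_i^\top c_j}$. Comparing coefficients proves (4) for monomials, and multilinearity proves it in general.

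Apply (4) to each pair of products from Step 2. Group the terms by the numbers $T_{ij}=|\alpha_{ij}|$. Only matrices $(T_{ij})$ with all row and column sums at most $\tau$ contribute, and there are at most $(T+1)^{9b^2}$ of them.

Each group is a bipartite tensor network in which wire $(i,j)$ encodes $\alpha_{ij}$. We absorb the factorials into the tables of the $p_i$, and we set table entries to zero on unused codes.

Since $1-z\ge4^{-z}$ on $[0,1/2]$,
$$\#\{\alpha:|\alpha|\le r\}\le\sum_\alpha\lambda^{r-|\alpha|}=\lambda^r(1-1/\lambda)^{-d}\le\lambda^r4^{d/\lambda}.$$
Moreover, $2d/\lambda\le\tau/(3b)$. Wire $(i,j)$ therefore needs at most $T_{ij}\log\lambda+\tau/(3b)+1$ bits, and every load is at most $\Lambda$.

The same count shows that there are at most $2^\Lambda$ monomials of degree at most $\tau$. Running the circuit of a factor on truncated polynomials gives all its coefficients in $O(4^\Lambda)$ operations per gate. Each table entry is a rational multiple of one such coefficient. ∎

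### A.3 Proof of Lemma 2

**Step 1: a two-term identity.** Put $r=\mu/2$, which is a multiple of 5. All numbers satisfy
$$(y_3-y_1)(y_4-y_2)=(y_2-y_1)(y_4-y_3)+(y_4-y_1)(y_3-y_2).$$
Multiply this identity over the coordinates of four strings $y_1,\dots,y_4\in\{0,1\}^r$, and expand the right side. Let $X$ collect the terms that use the first summand in at least $r/2$ coordinates. Let $Y$ collect the others.

Choose a basis of the four-dimensional space of functions of two bits that contains their difference. Fix $y_3,y_4$. As a function of $(y_1,y_2)$, $X$ lies in the span of the products of basis functions that use the difference in at least $r/2$ coordinates. Since $12^5\le2^{18}$, the number of such products is at most
$$2^r3^{r/2}=12^{r/2}\le2^{9r/5}.$$
This bounds the rank of $X$ as a matrix indexed by $(y_1,y_2)$ and $(y_3,y_4)$. The same argument bounds the rank of $Y$ as a matrix indexed by $(y_1,y_4)$ and $(y_2,y_3)$.

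Now complement the bits of $y_3$ and $y_4$, and multiply by $(-1)^{|y_1|+|y_2|}$, where $|\cdot|$ counts ones. These changes preserve both ranks, and they turn the left side into a product of equality indicators. Rank factorization over $\mathbb Q$ gives
$$\mathbf 1[y_1=y_3]\mathbf 1[y_2=y_4]=\sum_lA(y_1,y_2,l)B(y_3,y_4,l)+\sum_lA'(y_1,y_4,l)B'(y_2,y_3,l), \tag{5}$$
where $l\in\{0,1\}^{9r/5}$.

**Step 2: routing.** Number the corners $1,2,3,4$ cyclically. To *send* a string along a side means to include a copy in that side's string and to enforce equality through the corner tables. Split each diagonal into two batches of $r$ bits. The longer diagonal also has an excess of $|w-w'|$ bits.

Apply (5) to the first batches. In its first term, proceed as follows.

- Place $A$ at corner 1 and $B$ at corner 4. Send $y_2$ along side 12, $y_3$ along side 34, and $l$ along side 41.
- Send the second batches along the paths 1–2–3 and 2–3–4.
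- Send half of the excess along each of the two paths that join its endpoints.

Sides 12, 23 and 34 each carry $2r+|w-w'|/2=\bar w$ bits. Side 41 carries $r/5=\mu/10$ fewer. For the second term of (5), exchange the roles of corners 2 and 4. This proves (1).

**Step 3: the mean square.** Put $g=\bar w-\mu\ge0$. The old mean square is
$$M=\bar w^2+g^2=\mu^2+2\mu g+2g^2\le\tfrac98\mu^2+10g^2 .$$
The new mean square is
$$\bar w^2-\frac{\bar w\mu}{20}+\frac{\mu^2}{400}\le M-g^2-\frac{19}{400}\mu^2\le\frac{24}{25}M .\qquad∎$$

### A.4 Proof of Lemma 3

Let $q=m^2$ and $\Omega=\{1,\dots,q\}^m$, so that $|\Omega|=n$. Note that $n\ge\max(m2^m,m^4)$ and $m^4\ge10^t$.

**Step 1: a complete graph on $\Omega$.** Orient the wires arbitrarily, and give the vertices independent uniform labels in $\Omega$. Let $X_{xy}$ be the number of bits on wires from label $x$ to label $y$. Then $\mathbb EX_{xy}\le W/n^2$.

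Wires without a common endpoint contribute independently. The load bound therefore gives
$$\operatorname{Var}X_{xy}\le W\cdot2\cdot\frac W{4n^6}.$$
By Chebyshev's inequality, $\Pr(X_{xy}>2W/n^2)\le1/(2n^2)$. Hence some labelling has $X_{xy}\le2W/n^2$ for all $n^2$ ordered pairs. Fix such a labelling.

Let $K$ be the least multiple of $10^t$ with $2^{m-1}K\ge2W/n^2$. Merge the vertices of each label by multiplying their tables. For each ordered pair $(x,y)$, including $x=y$, bundle the wires and pad the bundle to $2^{m-1}K$ bits. The tables force the padding bits to be zero, so the value is unchanged. The total number of bits is now
$$W'=n^22^{m-1}K\le2W+n^4 .$$

**Step 2: cubes.** For $(\alpha,\beta)\in\Omega^2$, define a *cube* $\phi_{\alpha\beta}:\{0,1\}^m\to\Omega$. The $j$-th coordinate of $\phi_{\alpha\beta}(z)$ is $\alpha_j$ if $z_j=0$ and $\beta_j$ if $z_j=1$.

Let $\bar z$ be the complement of $z$. For each fixed $z$, the map
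$$(\alpha,\beta)\mapsto\bigl(\phi_{\alpha\beta}(z),\phi_{\alpha\beta}(\bar z)\bigr)$$
is a bijection of $\Omega^2$.

Split each bundle $(x,y)$ into $2^{m-1}$ wires of $K$ bits, indexed by the points $z$ with $z_1=0$. Assign wire $z$ to the unique cube that maps $(z,\bar z)$ to $(x,y)$. Each of the $n^2$ cubes now has exactly one wire on each antipodal pair of corners.

**Step 3: rerouting.** Divide $\{1,\dots,m\}$ into halves, quarters, and so on. At level $h$, each cube has one wire for each block $I$ of size $m/2^h$ and each unordered pair $\{z,z\oplus\mathbf 1_I\}$. Step 2 produced level 0.

To reach the next level, write $I=I_1\cup I_2$ for the two halves of $I$. The cosets of $\{0,\mathbf 1_{I_1},\mathbf 1_{I_2},\mathbf 1_I\}$ partition the corners into squares. Every $I$-wire is a diagonal of exactly one square. Every required $I_1$-wire or $I_2$-wire is a side of exactly one square.

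Substitute (1) for the two diagonals of each square. Absorb each $G_{c,i}$ into the table at the image of its corner by summing over $y_i$. This remains valid when corners have the same image, because their strings are separate arguments of that table. Each substitution replaces one network by a sum of two.

There are $n^2(m-1)2^{m-2}\le n^3$ squares over all levels. At level $t$, the value is therefore a sum of at most $2^{n^3}$ networks. By Lemma 2 and induction, the following hold in every term at level $h$:

- all wire lengths are multiples of $10^{t-h}$, so the next level can be formed when $h<t$;
- all lengths are at most $K$;
- the mean square length is at most $(24/25)^hK^2$.

At any moment, each corner of a cube meets at most $m$ wires. Each point of $\Omega$ is the image of exactly $2^mn$ corners. Every load is therefore at most
$$2^mn\cdot mK=2mW'/n\le W'/m. \tag{6}$$
Thus the merged tables of Step 1 cost $O(Vn\,2^{W'/m})$ operations. Each substitution applies rational linear maps to at most four tables, and costs $O(2^{2W'/m})$ operations.

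**Step 4: contraction.** Fix one term at level $t$. Its $n^2m2^{m-1}$ wires lie on edges of the cubes, so each has a direction in $\{1,\dots,m\}$. Their mean length is at most $(24/25)^{t/2}K\le(0.98)^tK$. Some direction $j$ consequently carries at most $(0.98)^tW'$ bits in total.

Partition $\Omega$ into $q$ slabs according to the $j$-th coordinate. A wire of any other direction has both ends in one slab. By (6), the total load of a slab is at most
$$\frac nq\cdot\frac{2mW'}n=\frac{2W'}m.$$

Enumerate the strings on the wires of direction $j$. For each choice, the value factors over the slabs, and we evaluate each slab by direct summation. This costs $O\bigl(n\,2^{(0.98)^tW'+2W'/m}\bigr)$ operations.

Finally, sum over all terms and use $1/m\le(0.98)^t$ and $W'\le2W+n^4$. ∎

### A.5 Proof of Theorem 1

Choose the least $t$ with $18(0.98)^t\le\eta$, and put $m=2^t$, $n=m^{2m}$ and $b=2n^6$. Each network from Lemma 1 has at most $W=3b\Lambda$ bits. Its loads are at most $\Lambda=W/(6n^6)$, so Lemma 3 applies.

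Since $W\le3(T+b)\log(2\lambda)+9b^2$,
$$2^{6(0.98)^tW}\le2^{\eta W/3}\le(2\lambda)^{\eta T}(2\lambda)^b\,2^{3b^2}.$$
Also $4^\Lambda\le2^{\eta W/3}$, because $\eta b\ge2$. The factors $(2\lambda)^b$, $2^{3b^2}$ and $2^{O(n^4)}$ are all $(sT)^{O(b^2)}$. The total size is therefore
$$(sT)^{O(b^2)}\bigl(12b^2(1+d/T)\bigr)^{\eta T}.$$
This is (2) with $C=O(b^2)$. As $1/\log(1/0.98)<34.4$, we have $m=O(\eta^{-34.4})$ and $\log C=O(m\log m)=O(\eta^{-35})$.

The construction uses circuit manipulations, a search through at most $n^{6b}$ labellings per network, and rank factorizations of explicit integer matrices with $2^{O(K)}$ entries. Each takes time polynomial in (2), and none uses the numerical inputs.

For claim 1, let $T$ be large, and take $\eta$ to be a sufficiently large constant times $(\log T)^{-1/35}$. Then $C\le\sqrt T$, so (2) is at most $d^{(a+1)\sqrt T}(2d)^{\eta T}$. For bounded $T$, take $\eta=1$.

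For claim 2, recall that $\log R\ge k\log(d/k)$. Under the stated assumptions, both $\log d$ and $k$ are $o(\log R)$. For each fixed $\eta$, the logarithm of (2) is then at most $(2\eta+o(1))\log R$. Let $\eta$ tend to zero. ∎

### A.6 Proof of Corollary 1

Let $\Psi(v)$ be the expression inside the expectation in (3). It is a homogeneous polynomial of degree $T$ in $v$. It is obtained from the Taylor series of $\zeta\mapsto\mathcal L_\theta(x+\zeta v)-\mathcal L_\theta(x)$ by truncated exponentiation, differentiation and multiplication. Hence it has an arithmetic circuit of size $sT^{O(1)}$.

For any polynomial $\Psi$ of degree at most $T$,
$$\mathbb E_v\Psi(v)=P(\partial)\Psi(0),\qquad P(\xi)=\sum_{j\le T}\frac{\mathbb E(v^\top\xi)^j}{j!}. \tag{7}$$
In the Gaussian and spherical cases, $P$ is an explicit polynomial in $\|\xi\|^2$. In the Rademacher case, it is the truncation of $\prod_i\cosh\xi_i$. Each has size $dT^{O(1)}$, so Theorem 1 applies.

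For the lower bound, let $\mathcal L_\theta$ agree near $x=0$ with an arbitrary homogeneous polynomial $F$ of degree $2k$. Then $\Psi(v)=-(-1)^k(2k)!\,F(v)$. The directions must therefore reproduce $\mathbb EF(v)$, which is a fixed positive multiple of $\Delta^kF(0)$. Apply Proposition 1. ∎

### A.7 Proof of Theorem 2

For a unit vector $u$ and $|\zeta|\le\rho$, assumption 1 gives $|\ell(\zeta u)|\le5/2$. Replace $\ell$ by its Taylor polynomial of degree $T$. By Cauchy's estimate and $\epsilon/\rho\le1/2$, this changes $\mathcal J_{\rm FD}$ by at most
$$5\epsilon^{-2}(\epsilon/\rho)^{T+1}\le5\rho^{-2}(2d^\gamma)^{1-T}.$$
This is at most $\delta/\rho^2$ for $T=1+\lceil\log(5/\delta)/\log(2d^\gamma)\rceil$.

By (7), the mean of the Taylor polynomial is an operator of size $O(d+T)$ applied to the network $\ell$, which has size $O(s)$. Use Theorem 1 with $\eta=\min(1,\gamma\kappa/6)$. If $d\ge C$, then
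$$(C+Cd/T)^{\eta T}\le d^{3\eta T}\le d^6(5/\delta)^{\kappa/2}.$$
If $d<C$, use truncated multivariate Taylor arithmetic instead, at cost $s(T+1)^{O(C)}$.

In both cases $T\le2+\log(5/\delta)$, so every fixed power of $T$ is $O(\delta^{-\kappa/2})$. The remaining constants are absorbed into $s^{C'}$. ∎

## B Extended conclusions

### B.1 An elementary speed-up at order four

Consider a network with $N$ neurons $h_u=\sigma(z_u)$, where $\sigma$ is $C^4$. Each $z_u$ is affine in $x$ and the earlier neurons, and the output $f$ is affine in the neurons. Let $s$ bound the total number of inputs, neurons and nonzero weights.

**Proposition 2.** *(Biharmonic operator) For such a network, $\Delta^2f(x)$ can be computed exactly in $O(s(N+d))$ operations.*

For $N=O(d)$, this is the cost of $O(d)$ passes, whereas Proposition 1 requires $\Omega(d^2)$ probes.

*Proof.* Put $a_u=\nabla z_u$ and $H_u=\nabla^2z_u$. All the $a_u$ together cost $O(sd)$. Each Hessian-vector product $H_ua_u$ costs $O(s)$.

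Let $J_{uv}$ be the derivative of $z_u$ with respect to an additive perturbation of $h_v$. The chain rule gives $H_u=\sum_vJ_{uv}\sigma''(z_v)a_va_v^\top$. Hence
$$\|H_u\|_F^2=\sum_vJ_{uv}\,\sigma''(z_v)\,a_v^\top H_ua_v .$$
For fixed $v$, one first-order pass gives $J_{uv}$ for all $u$. One second-order Taylor pass along $a_v$ gives $a_v^\top H_ua_v$ for all $u$. All these norms therefore cost $O(sN)$.

Dropping the index $u$, we have
$$\begin{aligned}
\Delta h&=\sigma'\Delta z+\sigma''\|a\|^2,\\
\nabla\Delta h&=\sigma'\nabla\Delta z+\sigma''\bigl(a\,\Delta z+2Ha\bigr)+\sigma'''\|a\|^2a,\\
\Delta^2h&=\sigma'\Delta^2z+\sigma''\bigl((\Delta z)^2+4a^\top\nabla\Delta z+2\|H\|_F^2\bigr)\\
&\quad+\sigma'''\bigl(2\|a\|^2\Delta z+4a^\top Ha\bigr)+\sigma''''\|a\|^4 .
\end{aligned}$$
Propagating these quantities forward through the affine maps costs $O(sd)$. ∎
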